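\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[textheight=9in,textwidth=5.5in]{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\Prob}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\Sim}{\mathrm{Sim}}
\newcommand{\Supp}{\mathrm{Supp}}
\newcommand{\sign}{\mathrm{sign}}

\begin{document}
\title{Rounding and Counting: A Short Proof of Risk Consistency
for the Sparse Weighted Nearest-Neighbor Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Similarity search offers a way to rank a very large number of labels without training a classifier for each one.
The Sparse Weighted Nearest-Neighbor Method of Aoshima, Kobayashi, and Minami does this by a weighted vote based on the Jaccard and cosine similarities.
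Their main theorem states that the vote estimates every Lipschitz label probability consistently in mean square.
In this paper, we prove that theorem from first principles in about half a page.
We round the feature vectors to a finite grid and count the data entries lying in cells that contain few others.
No binomial estimate, law of large numbers, or convergence theorem for integrals is used.
The proof gives a finite-sample bound and holds for every feature distribution, so the original density and full-support assumptions can be dropped.
With a more economical choice of cells, it also gives a rate of convergence, which the original paper left open.
\end{abstract}

\section{Introduction}

Tagging and retrieval systems must often select a few relevant labels from millions of candidates, a task known as extreme multi-label classification (XMLC).
For this task, \citet{Aoshima_etal2018} introduced the \emph{Sparse Weighted Nearest-Neighbor Method}.
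Given a query, the method retrieves the $S$ most similar of the $n$ training data entries and lets them vote, with weights that increase with the similarity.

The main theoretical guarantee for the method is \emph{risk consistency} \citep[Proposition 1]{Aoshima_etal2018}: if the probability of a label is a Lipschitz function of the feature vector, then the mean squared error of the normalized vote tends to zero as $S \to \infty$ and $S/n \to 0$.
This setting differs from the classical one in two respects.
The weights are random, and the similarity is discontinuous, because its Jaccard factor jumps when a coordinate becomes zero.

In this paper, we handle both with one count.
Rounding divides the feature space into finitely many cells, say $M$, within which all similarities are close to $1$.
Place the query and the training data entries in these cells.
The cells holding at most $S$ of these $n+1$ points hold at most $MS$ points in total; hence, by symmetry, the query is in such a cell with probability at most $MS/(n+1)$.
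In every other case, all $S$ neighbors are close to the query and have nearly equal weights, so both the bias and the variance are small.

Section \ref{sec:previous} reviews the known arguments and credits the ideas we borrow.
Section \ref{sec:method} states the results and compares the proofs, and Section \ref{sec:conclusion} concludes.
Complete proofs are given in Appendix \ref{sec:proofs}.

\section{Previous Works}\label{sec:previous}
Here we describe the original proof, the standard alternatives, and the tools that each requires.

\citet{Aoshima_etal2018} fix a query $\bm{x}$, write the distribution of its $r$-th largest similarity as a binomial sum, and bound that sum by \citet[Lemma 16]{Biau_etal2010}.
They deduce in turn that the similarity, weight, and position of each neighbor converge in probability (their Lemma 2, Corollary 1, and Lemma 3).
These limits are then passed through a bias-variance bound (their Lemma 4) by uniform integrability.
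Two steps of this argument need repair.
First, their Lemma 2 is stated for every $\bm{x}$ but holds only for almost every $\bm{x}$.
In the notation of Section \ref{sec:method}, if $d \geq 2$, $\beta > 0$, and the features are uniform on the sphere, then all similarities to $(1,0,\ldots,0)^\top$ are almost surely at most $d^{-\beta} < 1$.
Second, the limits are taken term by term in sums whose length $S$ diverges, which requires uniformity in $r$.
We are not aware of a later proof for this estimator.

The shortest standard argument for ordinary nearest neighbors goes back to \citet{Cover_etal1967}; see \citet[Lemma 6.1]{Gyorfi_etal2002} and \citet[Section 3.1]{Collins_etal2020}.
One shows that almost every query has only neighborhoods of positive probability, applies the law of large numbers at each such query, and integrates over the query by dominated convergence.
A more general route is the theorem of \citet{Stone1977}, whose domination condition is usually verified by a covering with cones; see \citet{Gyorfi_etal2026} for recent refinements.

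Finite-sample analyses commonly cover the space by small sets and estimate a binomial tail for each set.
In this way, \citet{Biau_etal2010} obtain a Euclidean counterpart of our Lemma \ref{lemma:counting}, and \citet[Chapter 19]{Shalev_etal2014} obtain a similar bound for a grid from the Chernoff inequality.
A different, cosine-type nearest-neighbor estimator is analyzed by \citet{Biau_Cadre2010}.

The devices in our proof have clear precedents.
The closest is \citet{Kulkarni_etal1995}, who use a cover to count the points with distant neighbors along an arbitrary sequence and thereby bound the time-averaged loss.
Treating the query as one of $n+1$ exchangeable points is classical \citep{Stone1977,Biau_etal2015}, and for $S = 1$ our count is the count of singletons behind the estimate of \citet{Good1953}.
The bias-variance identity is standard and also appears in the original proof.
Our contribution is to apply the symmetric count to cells that preserve supports, which replaces all the asymptotic steps of that proof.

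\section{Method}\label{sec:method}
We first define the estimator.
Next, we state two lemmas and the risk bound that follows from them, and we add a rate of convergence.
Finally, we compare the argument with those of Section \ref{sec:previous}.

\subsection{Mathematical Formulation}
Let $\mathcal{X}$ be the unit sphere of $\mathbb{R}^d$, and write $\Supp(\bm{x}) := \{j \,|\, x_j \neq 0\}$.
Fix real numbers $\alpha, \beta \geq 0$, with the convention $0^0 = 1$.
The similarity of $\bm{x}, \bm{x}' \in \mathcal{X}$ is
\begin{align*}
\Sim(\bm{x}, \bm{x}') := J(\bm{x}, \bm{x}')^\beta\, \bm{x}^\top\bm{x}',
\qquad
J(\bm{x}, \bm{x}') := \frac{|\Supp(\bm{x}) \cap \Supp(\bm{x}')|}{|\Supp(\bm{x}) \cup \Supp(\bm{x}')|}.
\end{align*}
Since $\bm{x}^\top\bm{x}' = 1 - \frac{1}{2}\|\bm{x} - \bm{x}'\|_2^2$ and $0 \leq J^\beta \leq 1$, we have
\begin{align}
\Sim(\bm{x}, \bm{x}') &= 1 - \tfrac{1}{2}\|\bm{x} - \bm{x}'\|_2^2
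  \qquad \text{if } \Supp(\bm{x}) = \Supp(\bm{x}'), \label{eq:equal} \\
\Sim(\bm{x}, \bm{x}') &\leq 1 - \tfrac{1}{2}\|\bm{x} - \bm{x}'\|_2^2
  \qquad \text{if } \Sim(\bm{x}, \bm{x}') > 0. \label{eq:upper}
\end{align}

Fix one label.
Let $(\bm{X}_i, Y_i) \in \mathcal{X} \times \{0, 1\}$, $i = 0,\ldots,n$, be independent and identically distributed, where $Y_i$ indicates whether entry $i$ has the label.
The query is $\bm{X}_0$, and entries $1,\ldots,n$ form the training dataset.
The target is $f(\bm{x}) := \mathbb{P}[Y_0 = 1 \,|\, \bm{X}_0 = \bm{x}]$.
As in the original theorem, we assume that, for all $\bm{x}, \bm{x}' \in \mathcal{X}$,
\begin{align}\label{eq:assumption}
|f(\bm{x}) - f(\bm{x}')| \leq L\|\bm{x} - \bm{x}'\|_2,
\qquad
\mathrm{Var}(Y_0 \,|\, \bm{X}_0 = \bm{x}) \leq \sigma^2.
\end{align}
The second condition always holds with $\sigma^2 = 1/4$.
The distribution of $\bm{X}_0$ is arbitrary.

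For $1 \leq S \leq n$, let $N \subseteq \{1,\ldots,n\}$ consist of the $S$ indices with the largest values of $\Sim(\bm{X}_0, \bm{X}_i)$.
Ties may be broken by any measurable rule based on the feature vectors and their indices; independent random tie-breaking is covered by fixing its random input.
The estimator is
\begin{align*}
\hat{f}_n(\bm{X}_0) := \sum_{i \in N} V_i Y_i,
\qquad
V_i := \frac{W_i}{\sum_{j \in N} W_j},
\qquad
W_i := \max\{\Sim(\bm{X}_0, \bm{X}_i), 0\}^\alpha.
\end{align*}
If the denominator vanishes, the estimator is given any fixed value in $[0, 1]$.

\subsection{Rounding and Counting}
For $0 < \epsilon < 1$, call a Borel subset of $\mathcal{X}$ an \emph{$\epsilon$-cell} if any two of its points have similarity at least $1 - \epsilon$.
First, finitely many cells suffice, despite the discontinuity of $\Sim$:
\begin{lemma}[Rounding]\label{lemma:rounding}
The sphere $\mathcal{X}$ can be partitioned into at most
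$M_\epsilon := (2\lceil\sqrt{d/\epsilon}\,\rceil + 1)^d$ $\epsilon$-cells.
\end{lemma}

Next, all the neighbors are controlled at once through the least similar one.
Let
\begin{align*}
\Delta := 1 - \min_{i \in N} \Sim(\bm{X}_0, \bm{X}_i) \geq 0.
\end{align*}
\begin{lemma}[Counting]\label{lemma:counting}
If $\bm{X}_0$ lies almost surely in the union of $M$ disjoint $\epsilon$-cells, then
\begin{align*}
\Prob{\Delta > \epsilon} \leq \frac{MS}{n+1}.
\end{align*}
\end{lemma}

\subsection{Risk Consistency}
When $\Delta \leq \epsilon$, the estimator is a nearly uniform average of $S$ labels observed near the query.
This gives the main theorem of \citet{Aoshima_etal2018}, together with an explicit bound:
\begin{proposition}[Risk Consistency]\label{prop:risk}
Under \eqref{eq:assumption}, for all $1 \leq S \leq n$ and $0 < \epsilon < 1$,
\begin{align}\label{eq:risk}
\E{(\hat{f}_n(\bm{X}_0) - f(\bm{X}_0))^2}
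  \leq \frac{\sigma^2}{(1-\epsilon)^\alpha S} + 2L^2\epsilon + \frac{M_\epsilon S}{n+1}.
\end{align}
In particular, the left-hand side tends to $0$ whenever $S \to \infty$ and $S/n \to 0$.
\end{proposition}
The three terms bound the variance, the squared bias, and the probability that the cell of the query contains too few entries.
For fixed $d$, $\alpha$, and $L$, the convergence is uniform in $\beta$ and in the population distribution.

\subsection{Rate of Convergence}
The following result is not needed for Proposition \ref{prop:risk}.
\citet[Subsection 3.5]{Aoshima_etal2018} left the rate open for lack of an analogue of the metric covering radius.
The number of $\epsilon$-cells serves this purpose, and the usual integration of the tail bound \citep[Chapter 6]{Gyorfi_etal2002} then applies:
\begin{corollary}[Rate of Convergence]\label{cor:rate}
Assume \eqref{eq:assumption}, and let $k \geq 4$ be an integer.
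Suppose that $\Supp(\bm{X}_0)$ almost surely belongs to a fixed family of $B$ sets, each of size at most $k$.
Then,
\begin{align*}
\E{(\hat{f}_n(\bm{X}_0) - f(\bm{X}_0))^2}
  \leq \frac{2^\alpha\sigma^2}{S} + 300\max\{1, L^2\}\left(\frac{BS}{n+1}\right)^{2/(k-1)}.
\end{align*}
Hence, the choice $S = \lceil n^{2/(k+1)} \rceil$ gives risk $O(n^{-2/(k+1)})$.
\end{corollary}
Every distribution satisfies the support condition with $k = \max\{d, 4\}$ and $B \leq 2^d$.
If each entry has at most $k$ non-zero features, then $B \leq d^k$, and the exponent depends on the sparsity $k$ instead of the dimension $d$.

\subsection{Relationships to Other Proofs}
The original proof and the Cover--Hart argument both begin by fixing the query.
They must therefore show that its similarity neighborhoods have positive probability, estimate how many entries fall in them, and justify integrating a limit over the query.
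The first of these steps fails at some queries, as the example in Section \ref{sec:previous} shows.
The covering arguments for independent samples avoid the limit, but retain a binomial tail estimate.

In our proof, the query is not fixed and the probability of a cell never appears, so none of these steps arises.
Lemma \ref{lemma:counting} uses only the symmetry of the $n+1$ feature vectors and the linearity of expectation.
Moreover, the single event $\{\Delta \leq \epsilon\}$ bounds every weight and every distance, which removes the need for separate convergence statements and for uniform integrability.
The only limit taken is that of the explicit right-hand side of \eqref{eq:risk}.

\section{Conclusion}\label{sec:conclusion}
We have derived the risk consistency of the Sparse Weighted Nearest-Neighbor Method from a rounding map, a pigeonhole count, and the bias-variance identity.
The argument covers all feature distributions and all $\alpha, \beta \geq 0$, and it also yields a rate.
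The bounds are worst-case ones, and they are not numerically informative at the dimensions of XMLC benchmarks.
They also do not depend on $\beta$, so explaining the observed benefit of the Jaccard factor will require further assumptions relating supports to labels.

\appendix
\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma \ref{lemma:rounding}]
Let $m := \lceil\sqrt{d/\epsilon}\,\rceil$, and round each coordinate of $m\bm{x}$ away from zero:
\begin{align*}
q(\bm{x}) := \bigl(\sign(x_j)\,\lceil m|x_j| \rceil\bigr)_{j=1}^d \in \{-m,\ldots,m\}^d.
\end{align*}
If $q(\bm{x}) = q(\bm{x}')$, then $\bm{x}$ and $\bm{x}'$ have the same support and differ by at most $1/m$ in each coordinate.
By \eqref{eq:equal}, $\Sim(\bm{x}, \bm{x}') \geq 1 - d/(2m^2) \geq 1 - \epsilon$.
Thus, the level sets of $q$ form the required partition.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma:counting}]
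Call $i \in \{0,\ldots,n\}$ \emph{rare} if the cell of $\bm{X}_i$ contains $\bm{X}_j$ for at most $S$ indices $j \in \{0,\ldots,n\}$, including $j = i$.
Each cell accounts for at most $S$ rare indices, so by symmetry,
\begin{align*}
(n+1)\,\Prob{0 \text{ is rare}} = \E{\text{number of rare indices}} \leq MS.
\end{align*}
If $0$ is not rare, then at least $S$ training entries share the cell of $\bm{X}_0$ and have similarity at least $1 - \epsilon$ to it.
The $S$ largest similarities are then at least $1 - \epsilon$, that is, $\Delta \leq \epsilon$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:risk}]
Let $R$ be the conditional expectation of $(\hat{f}_n(\bm{X}_0) - f(\bm{X}_0))^2$ given $\bm{X}_0,\ldots,\bm{X}_n$.
Suppose that $\Delta \leq \epsilon$.
For every $i \in N$, we have $(1-\epsilon)^\alpha \leq W_i \leq 1$ and, by \eqref{eq:upper}, $\|\bm{X}_i - \bm{X}_0\|_2^2 \leq 2\epsilon$.
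Hence,
\begin{align*}
0 \leq V_i \leq \frac{1}{(1-\epsilon)^\alpha S},
\qquad
|f(\bm{X}_i) - f(\bm{X}_0)| \leq L\sqrt{2\epsilon}.
\end{align*}
Given the feature vectors, $N$ and the $V_i$ are fixed, and the $Y_i$ are independent with means $f(\bm{X}_i)$.
Since $\sum_{i \in N} V_i = 1$,
\begin{align}
R &= \sum_{i \in N} V_i^2\, \mathrm{Var}(Y_i \,|\, \bm{X}_i)
  + \Bigl(\sum_{i \in N} V_i \bigl(f(\bm{X}_i) - f(\bm{X}_0)\bigr)\Bigr)^2 \notag \\
  &\leq \frac{\sigma^2}{(1-\epsilon)^\alpha S} + 2L^2\epsilon. \label{eq:conditional}
\end{align}
The remaining event $\{\Delta > \epsilon\}$ has probability at most $M_\epsilon S/(n+1)$ by Lemmas \ref{lemma:rounding} and \ref{lemma:counting}, and on it $R \leq 1$, because $\hat{f}_n$ and $f$ take values in $[0, 1]$.
Taking the expectation of $R$ gives \eqref{eq:risk}.
As $S \to \infty$ and $S/n \to 0$, the right-hand side of \eqref{eq:risk} tends to $2L^2\epsilon$, and $\epsilon$ is arbitrary.
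\end{proof}

This completes the proof of the main theorem.
The remaining proof concerns only the rate.

\begin{proof}[Proof of Corollary \ref{cor:rate}]
Let $0 < \epsilon \leq 1/2$, $\rho := \sqrt{\epsilon/2} \leq 1/2$, and $p := (k-1)/2 \geq 3/2$.
The unit vectors whose support is a given one of the $B$ sets can be identified with a subset of the unit sphere of $\mathbb{R}^k$.
In this subset, choose a maximal family of points with pairwise distances greater than $\rho$.
The balls of radius $\rho/2$ about these points are disjoint and lie in the shell with radii $1 \pm \rho/2$.
Comparing volumes, their number is at most
\begin{align*}
\frac{(1 + \rho/2)^k - (1 - \rho/2)^k}{(\rho/2)^k}
  \leq 2k\left(1 + \frac{2}{\rho}\right)^{k-1}
  \leq \left(\frac{5}{\rho}\right)^{k-1}
  = \left(\frac{50}{\epsilon}\right)^{p}.
\end{align*}
The first inequality follows from the mean value theorem, and the second from $2k \leq 2^{k-1}$ and $\rho \leq 1/2$.
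By maximality, each vector of the subset is within distance $\rho$ of a chosen point; assign it to the first such point.
Each resulting class has a common support and diameter at most $2\rho = \sqrt{2\epsilon}$, so it is an $\epsilon$-cell by \eqref{eq:equal}.
Lemma \ref{lemma:counting} with $M \leq B(50/\epsilon)^p$ now gives
\begin{align*}
\Prob{\Delta > \epsilon} \leq \left(\frac{a}{\epsilon}\right)^p,
\qquad
a := 50\left(\frac{BS}{n+1}\right)^{1/p}.
\end{align*}
Integrating over $0 < \epsilon \leq 1/2$, we obtain
\begin{align*}
\E{\min\{\Delta, \tfrac{1}{2}\}}
  \leq \int_0^\infty \min\{1, (a/\epsilon)^p\}\, d\epsilon
  = \frac{pa}{p-1} \leq 3a.
\end{align*}

The derivation of \eqref{eq:conditional} is valid for each configuration of feature vectors and each $\epsilon \in [\Delta, 1)$.
Use it with $\epsilon = \Delta$ when $\Delta \leq 1/2$, and use $R \leq 1$ otherwise.
In both cases,
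\begin{align*}
R \leq \frac{2^\alpha\sigma^2}{S} + 2\max\{1, L^2\}\min\{\Delta, \tfrac{1}{2}\}.
\end{align*}
Taking expectations proves the bound, and substituting $S = \lceil n^{2/(k+1)} \rceil$ gives the rate.
\end{proof}

\end{document}
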